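\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multi-round Master-Worker Computing with Colluding and Malicious Workers:\\ Tight Bounds on Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a master that sends $T$ tasks, one per round, to $n$ untrusted workers. Up to $f<n$ workers are malicious. The others are rational and form unknown coalitions, within which they share results and money. Computing a task costs $c$, a worker can be paid at most $b>c$ per round, answers are simultaneous, and workers are free to leave. The repeated-game mechanisms of Fern\'andez Anta, Georgiou, Mosteiro and Pareja verify a constant fraction of the rounds and support one good equilibrium, assuming no collusion and no malice.

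We show that a master that knows $T$ and $f$, commits to its rules, and may dismiss workers can make honesty dominant for every coalition, without fines. In every Nash equilibrium it obtains all $T$ results with probability one, using at most $\frac{c}{(n-f)b-c}\ln T+f+O(1)$ verifications in expectation. For fixed $f$ and payoffs, this is optimal up to an additive constant among mechanisms that notify the workers they catch, even if only one always-correct equilibrium is required. For mechanisms that make honesty dominant and give every task to every honest worker, we determine the optimal order in $n$, $f$ and $T$ simultaneously. In the infinitely repeated game, with utility given by the lower limit of means, any non-increasing, non-summable sequence of verification probabilities is enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\noindent{\em Motivation and prior work.}
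In Internet-based master-worker computing, a master hands tasks to machines that it does not control. A rational worker would like to collect its reward without doing the work. Comparing the answers of several workers exposes an isolated cheater, but it does not expose workers that agree on a wrong value. The master must therefore verify some answers, and the question is how often.

Fern\'andez Anta, Georgiou, Mosteiro and Pareja~\cite{FGMP} treated the multi-round problem as an infinitely repeated game. Write $b$ for the reward and $c$ for the cost of a task. In their scheme each caught worker is fined $\pi$ times the number of workers caught. Their main result~\cite[Theorem~6]{FGMP} gives an equilibrium in which each result is correct with probability at least $1-\varphi$. Among other conditions, it requires a verification probability $p\ge c/b$ with $p>2b/(2b+n\pi)$. Their pure-strategy result~\cite[Theorem~2]{FGMP} has no error, and requires $\pi>c$ and $p>c/(b+\pi\lceil n/2\rceil)$.

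Both mechanisms perform $\Theta(T)$ verifications in $T$ rounds, and both theorems concern one agreed equilibrium. In the parameter range of the pure-strategy result, cheating by everybody is an equilibrium as well. The authors left three extensions open: constant fines, malicious workers, and collusion.

\noindent{\em Our approach.}
We let payments depend on the past, while keeping the limit of $b$ per worker and round. In particular, a worker that is caught is dismissed. Some such change is unavoidable: under the payment rule of~\cite{FGMP}, honesty is optimal for a coalition of all the workers only if $\Omega(T)$ rounds are verified (Section~\ref{sec:lower}).

The threat of dismissal alone brings the cost down to $O(\log T)$. The harder step is to profit from the number of workers. Let $h=n-f$. A coalition of $h$ workers computes once and collects $h$ rewards, so rare verification deters it. A lone worker has much less to lose, and the master does not know which case it faces. We choose the verification rate for coalitions of size $h$, and give smaller coalitions a different reason to be honest. They can cheat unnoticed only when everybody else returns the same wrong value. In that situation a correct answer eliminates all the others, and it earns a settlement worth at least as much as any further cheating. The settlement requires proof that more than $f$ workers have misbehaved. Hence malicious workers cannot trigger it on their own, and it is never paid in equilibrium.

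\noindent{\em Contribution.}
Our results hold in the model of Section~\ref{sec:model}. There $b>c$, the master commits to its mechanism, answers are simultaneous, no coalition gets a result for free, fines are bounded, and workers may leave. Hidden constants depend only on the payoff parameters.
\begin{itemize}
\item We first give a mechanism (Section~\ref{sec:dismiss}) under which honesty is dominant for every coalition. It uses no fines, and in every equilibrium every result is correct. For a known horizon it makes $O(1+\log T+f/h)$ expected verifications. In the infinite game, with the lower limit of means as utility, the constant probability of~\cite{FGMP} can be replaced by any non-increasing sequence with a divergent sum.
\item For a known horizon, a second mechanism (Section~\ref{sec:dissent}) has the same guarantees with at most $\frac{c}{hb-c}\ln T+f+O(1)$ expected verifications. Both mechanisms cover the three open extensions together.
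\item We prove a lower bound of $\frac{c}{hb-c}\ln T-O(1)$ (Section~\ref{sec:lower}). It holds for every mechanism that notifies the workers it catches and has, for each population of workers, some always-correct equilibrium. If notification is dropped and error $\varphi$ per round is allowed, then $(1-\varphi)\frac{c}{hb}\ln T-O(1)$ verifications are still needed.
\item Finally, consider always-correct mechanisms that notify caught workers, make honesty dominant, and send every task to every honest worker. Their optimal cost $V^*$ satisfies
\[
1+V^*=\Theta\Big(1+\frac{\log T}{n-f}+\min\{f,\log T\}+\min\Big\{T,\frac{f}{n-f}\Big\}\Big).
\]
\end{itemize}

\noindent{\em Other related work.}
Our coalitions are those of the one-shot study~\cite{FGM}, except that their members need not act alike. The multi-round mechanisms of~\cite{CCPE,Rep} assume that rational workers follow a reinforcement-learning rule, and~\cite{Rep} also admits malicious workers. They aim at eventual correctness and keep a positive minimum auditing probability. Shang, Yu and Chen~\cite{SYC} recently analyzed a discounted game with one staked provider. Their mechanism deters stationary deviations and also keeps a positive baseline auditing rate.

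Deterring shirking by the loss of future wages is a classical idea~\cite{BS,SS}. The closest algorithmic use that we know of is by Dai, Blanchard and Jaillet~\cite{DBJ}, for resource allocation without money. They combine elimination with adaptive audits, and obtain an equilibrium with $O(n^3\log T)$ audits for $n$ agents, against a lower bound of $\Omega(1)$. The harmonic schedule in Section~\ref{sec:dismiss} follows the same principle, and we do not claim it as new.

Rewards for exposing other cheaters are also known. They appear in the bounties of Belenkiy et al.~\cite{Bel}, in the two-server contracts of Dong et al.~\cite{Dong}, and in leniency programs against cartels~\cite{Spa}. Pham, Khouzani and Cid~\cite{PKC} optimize outsourcing contracts under limits on fines and audits. To our knowledge, the new elements here are the settlement rule that makes one verification rate work for all coalition sizes, and the matching lower bounds.

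\section{Model}
\label{sec:model}

\noindent{\em The master-workers framework.}
There is a set $W$ of $n$ workers, and there are $T$ rounds. We number the rounds \emph{backwards}, so round $T$ is the first and round $1$ is the last. Each round has a fresh task with a unique correct result, and proceeds as follows.
\begin{enumerate}
\item The master sends the task to some of the workers.
\item The workers may compute and exchange messages with one another. Then those that were asked answer simultaneously. At this point any worker may instead leave for good, in which case it is neither paid nor fined from this round on.
\item The master sees which answers are equal. It may \emph{verify} the current round or earlier ones. Each round checked counts as one verification, and reveals which answers of that round are correct. The sender of an answer found wrong is \emph{notified} at once, even if it has left. Verifications may otherwise be secret.
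\item The master accepts one of the current answers, or none. It pays each worker an amount in $[-P,b]$, and it may send messages. Negative payments (fines) are possible only in rounds in which it performs a verification.
\end{enumerate}
A \emph{mechanism} is a randomized rule for the master's decisions, to which the master commits publicly. Values are opaque labels, so that only equality between them can be observed. Table~\ref{tab} collects the notation. We assume $b>c>0$ throughout. (For $b\le c$, the condition $p\ge c/b$ of~\cite{FGMP} leaves no round unverified.)

\begin{table}[h]\centering
\begin{tabular}{|c|l|}
\hline
$b$ & largest payment to a worker in one round ($\mathit{WB}_{\mathcal A}$ in~\cite{FGMP})\\ \hline
$c$ & cost of computing a task ($\mathit{WC}_{\mathcal T}$ in~\cite{FGMP})\\ \hline
$P\ge 0$ & largest fine on a worker in one round\\ \hline
$f$, \ $h=n-f\ge1$ & bounds on the numbers of malicious and of rational workers\\ \hline
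$\kappa_s$ & the ratio $c/(sb-c)$\\ \hline
$H_m$ & the harmonic number $1+1/2+\dots+1/m$\\ \hline
\end{tabular}
\vspace{.05in}
\caption{Notation.}
\label{tab}
\end{table}

At most $f$ workers are \emph{malicious} and follow arbitrary strategies. The rest are partitioned into \emph{coalitions}, possibly singletons. The master knows $f$, but it knows neither the malicious set nor the partition. A coalition is a single player. Its utility is the total payment to its members, minus $c$ for each task that it computes. It can return or pass on the correct result only if it has paid $c$ in that round. Thus rational workers that share results belong to one coalition, and copying between coalitions~\cite{KS} is excluded. Other communication is free. In particular, all $n$ workers can agree on a wrong value. Their random choices may be correlated with one another, but are independent of the master's coins.

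\noindent{\em The repeated game framework.}
Once the malicious strategies are fixed, the coalitions play a $T$-round game, and \emph{equilibrium} means a Nash equilibrium of that game. A worker \emph{misbehaves} if it leaves, or if it fails to return the correct result of a task sent to it. A strategy is \emph{honest} if no member ever misbehaves under it.

Every strategy $\sigma$ of a coalition has an \emph{honest version} $\sigma^\circ$. It follows $\sigma$ until the moment at which a member would first misbehave. From that moment on it sends no messages to other workers, and it computes and correctly answers every task that it is sent. We use the following terms.
\begin{itemize}
\item A mechanism is \emph{truthful} (honesty is dominant) if, for every coalition, every strategy $\sigma$, and every behavior of all the other workers, the expected utility of $\sigma^\circ$ is at least that of $\sigma$. It is \emph{strictly truthful} if the inequality is strict whenever $\sigma$ misbehaves with positive probability.
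\item A behavior of the workers is \emph{admissible} if some $h$ workers never misbehave. A mechanism is \emph{reliable} if, under every admissible behavior and with probability one, it accepts the correct result in every round and sends each task to every worker that has not misbehaved.
\item The \emph{cost} of a mechanism is the supremum, over admissible behaviors, of the expected number of verifications.
\end{itemize}
In any equilibrium of a strictly truthful mechanism, almost surely no rational worker misbehaves. If the mechanism is also reliable, then in every equilibrium all results are correct, and the expected number of verifications is at most the cost.

\section{Dismissal Alone (logarithmic verification)}
\label{sec:dismiss}

Both of our mechanisms maintain a set $A$ of \emph{active} workers, and verify only the current round, using a fresh coin. A verification \emph{dismisses} from $A$ exactly the workers whose answers are wrong. A dismissed worker is paid nothing from that round on. A missing answer counts as a wrong answer different from all the others. We use no fines. A fine may be added to each dismissal without affecting any proof, since it only lowers the utility of a misbehaving coalition.

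The first mechanism is Algorithm~\ref{alg1}. It calls an answer \emph{plausible} if at least $h$ active workers return it.

\begin{algorithm}[h]
\caption{Master algorithm with dismissal. Here $p_k=\min\{1,\kappa_1/k\}$.}
\label{alg1}
\DontPrintSemicolon
$A\leftarrow W$\;
\For{$k=T,T-1,\dots,1$}{
send the task to $A$ and collect the answers\;
\lIf{exactly one answer is plausible}{verify with probability $p_k$}
\lElse{verify}
\lIf{the round was verified}{dismiss the wrong workers and accept the correct answer, if any}
\lElse{accept the plausible answer}
pay $b$ to each worker in $A$\;
}
\end{algorithm}

We state the deterrence argument in a form that serves both mechanisms. Let $w_k\ge0$ be the \emph{wage} of an active worker in round $k$, so $w_k=b$ in Algorithm~\ref{alg1}. For a coalition $S$ of size $s$, put
\[
R_k=w_1+\dots+w_k,\qquad B_k=sR_k-ck .
\]
The coalition is \emph{intact} at round $k$ if no member has left or been dismissed before that round. It \emph{breaks} in the first round in which a member leaves or is dismissed.

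\begin{lemma}
\label{lem:deter}
Fix the behavior of the workers outside $S$, and a history after which $S$ is intact at round $k$. Suppose that in every continuation the following hold in each round $j\le k$ at which $S$ is intact.
\begin{enumerate}
\item[(i)] $B_j>0$, the members of $S$ are sent the task, and the round is verified with probability at least $\min\{1,c/B_j\}$ whatever the answers are.
\item[(ii)] If $S$ does not break in round $j$, it is paid $sw_j$ in that round.
\item[(iii)] If $S$ breaks in round $j$, its utility from round $j$ on is less than $B_j$.
\end{enumerate}
Then the expected utility of $S$ from round $k$ on is at most $B_k$. Equality holds if and only if, almost surely, no member misbehaves in these rounds.
\end{lemma}
\begin{IEEEproof}
We use induction on $k$, starting from $B_0=0$. Condition on everything up to and including the answers of round $k$. There are four cases.

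If a member leaves, the utility is less than $B_k$ by (iii).

If all members answer correctly, then $S$ has paid $c$ and stays intact. By induction it expects at most $sw_k-c+B_{k-1}=B_k$, with equality exactly when it almost surely does not misbehave later.

If $S$ has computed and nobody leaves, but some member is wrong, then the same upper bound holds when the round is not verified. The round is verified with positive probability, and then (iii) applies. So the expectation is less than $B_k$.

If $S$ has not computed and nobody leaves, then all members are wrong. A verification leaves $S$ with at most $0$. Without one, it expects at most $sw_k+B_{k-1}=B_k+c$. By (i), its expected utility is at most
\[
\max\{0,1-c/B_k\}\,(B_k+c)=\max\{0,B_k-c^2/B_k\}<B_k .
\]
This completes the induction.
\end{IEEEproof}

\begin{theorem}
\label{thm:one}
For all $T\ge1$ and $0\le f<n$, Algorithm~\ref{alg1} is strictly truthful and reliable, and every profile of honest strategies is an equilibrium. Its cost is at most $\kappa_1H_T+\min\{T,\lfloor f/h\rfloor\}$.
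\end{theorem}
\begin{IEEEproof}
Here $B_k=(sb-c)k\ge(b-c)k$, which gives (i). Condition (ii) is immediate. A coalition that breaks in round $k$ receives at most $(s-1)bk<B_k$ from then on, which gives (iii). Every honest strategy earns exactly $B_T$. Lemma~\ref{lem:deter} now yields strict truthfulness and the claim about equilibria.

Under an admissible behavior, $h$ workers stay active and answer correctly. Hence the correct answer is always plausible, and it is always accepted. A verification is forced only when a wrong answer is plausible too. It then dismisses at least $h$ of the at most $f$ misbehaving workers, so this happens at most $\min\{T,\lfloor f/h\rfloor\}$ times. The other verifications have expected number at most $\sum_kp_k\le\kappa_1H_T$.
\end{IEEEproof}

We next consider the infinite horizon of~\cite{FGMP}. For this theorem only, rounds are numbered forwards as $t=1,2,\dots$. A coalition maximizes the expected lower limit of its mean utility per round.

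\begin{theorem}
\label{thm:inf}
Let $1\ge p_1\ge p_2\ge\dots>0$ satisfy $\sum_tp_t=\infty$. Run Algorithm~\ref{alg1} forever, using probability $p_t$ in round $t$. The resulting mechanism is strictly truthful and reliable, and every profile of honest strategies is an equilibrium. Under any admissible behavior, the expected number of verifications in the first $N$ rounds is at most $\sum_{t\le N}p_t+\lfloor f/h\rfloor$.
\end{theorem}
\begin{IEEEproof}
Reliability and the count follow as in Theorem~\ref{thm:one}. An honest coalition of size $s$ has mean utility $sb-c$. A coalition that breaks has lower limit at most $(s-1)b<sb-c$. Since every $p_t$ is positive, a coalition that misbehaves with positive probability breaks with positive probability. It remains to show that the lower limit is almost surely $sb-c$ on the event that the coalition never breaks.

Let $D$ be the set of rounds in which it is intact and does not compute. We use L\'evy's form of the Borel--Cantelli lemmas~\cite[Theorem~12.15]{Wil}: for a filtration $(\mathcal F_t)$ and events $E_t\in\mathcal F_{t+1}$, almost surely, infinitely many $E_t$ occur if and only if $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$. Let $\mathcal F_t$ describe the play up to the answers of round $t$. Let $E_t$ be the event that $t\in D$ and round $t$ is verified. Its conditional probability is at least $p_t$ when $t\in D$, and its occurrence breaks the coalition. Hence $\sum_{t\in D}p_t<\infty$ almost surely on the event that the coalition never breaks.

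Let $d(t)=|D\cap[1,t]|$. If $\liminf d(t)/t>0$, there are $\alpha,\beta>0$ with $d(t)\ge\alpha t-\beta$ for all $t$. Summation by parts then gives
\[
\sum_{t\in D,\,t\le N}p_t=d(N)p_N+\sum_{t<N}d(t)(p_t-p_{t+1})\ge\alpha\sum_{t\le N}p_t-\beta p_1\longrightarrow\infty ,
\]
a contradiction. Thus $\liminf d(t)/t=0$. The mean utility over $t$ rounds is $sb-c+c\,d(t)/t$, so its lower limit is $sb-c$.
\end{IEEEproof}

For example, $p_t=1/((t+2)\ln(t+2))$ gives $O(\log\log N)+\lfloor f/h\rfloor$ verifications. This relies on a criterion that ignores temporary gains. When utility is a finite sum, Section~\ref{sec:lower} shows that the logarithm is necessary.

\section{Rewarding Dissent Helps (the optimal constant)}
\label{sec:dissent}

We now reduce the coefficient of $\ln T$ from $\kappa_1$ to $\kappa_h\le\kappa_1/h$. Let
\[
K=\Big\lfloor\frac{2b}{b-c}\Big\rfloor+1\ge3,
\]
and assume $T>K$. The wage is $w_k=b$ in every round except round $K$, where $w_K=0$. The missing wage makes room for a \emph{bounty} without exceeding the limit $b$. Thus $R_k=bk$ for $k<K$ and $R_k=b(k-1)$ for $k\ge K$. Since $(b-c)K>2b$,
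\begin{equation}
\label{eq:rent}
R_k-ck>0\quad\text{for }1\le k<K,\qquad R_k-ck>b\quad\text{for }k\ge K.
\end{equation}
The mechanism is Algorithm~\ref{alg2}, with
\begin{equation}
\label{eq:p}
p_k=\min\Big\{1,\frac{c}{g_kR_k-ck}\Big\},\qquad
g_k=\begin{cases}h&\text{if }k>K,\\ 1&\text{if }k\le K.\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{Master algorithm with settlement. The probabilities $p_k$ are given by~\eqref{eq:p}.}
\label{alg2}
\DontPrintSemicolon
$A\leftarrow W$\;
\For{$k=T,T-1,\dots,1$}{
send the task to $A$ and collect the answers\;
\lIf{all workers in $A$ return the same answer}{verify with probability $p_k$}
\lElse{verify}
\lIf{the round was verified}{dismiss the wrong workers and accept the correct answer, if any}
\lElse{accept the common answer}
pay $w_k$ to each worker in $A$\;
\If{$k>K$ and $0<|A|<h$}{
\emph{settle}: exit the loop and send no further tasks; pay each worker in $A$ the wage $w_j$ in every remaining round $j$, and a bounty of $b/|A|$ in round $K$\;
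}
}
\end{algorithm}

A settlement has two parts. Paying the survivors without giving them work matches what they could save by cheating in all later rounds. The bounty covers the one computation that they needed in order to dissent. We first check that no coalition gains by sacrificing a member in order to obtain a settlement.

\begin{lemma}
\label{lem:break}
In Algorithm~\ref{alg2}, a coalition that breaks in round $k$ has utility less than $B_k$ from that round on.
\end{lemma}
\begin{IEEEproof}
One member receives nothing, and each other member receives at most $R_k$ in wages. The bounties total at most $b$, and they fall in these rounds only if $k\ge K$. So the utility is at most $(s-1)R_k+b$ if $k\ge K$, and at most $(s-1)R_k$ if $k<K$. In both cases it is less than $sR_k-ck$, by~\eqref{eq:rent}.
\end{IEEEproof}

The next two lemmas treat large and small coalitions. In both, the behavior of the other workers is arbitrary and fixed.

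\begin{lemma}
\label{lem:large}
Let $S$ have size $s\ge h$. For every strategy $\sigma$ of $S$ in Algorithm~\ref{alg2}, the expected utility of $\sigma^\circ$ is at least that of $\sigma$. It is strictly greater if $\sigma$ misbehaves with positive probability.
\end{lemma}
\begin{IEEEproof}
While $S$ is intact we have $|A|\ge h$, so there is no settlement. Hence $S$ is sent every task, and (ii) of Lemma~\ref{lem:deter} holds. Since $s\ge g_j$, we have $B_j\ge g_jR_j-cj>0$, which gives (i). Lemma~\ref{lem:break} gives (iii). Now apply Lemma~\ref{lem:deter} at round $T$ to both $\sigma$ and $\sigma^\circ$.
\end{IEEEproof}

\begin{lemma}
\label{lem:small}
The conclusion of Lemma~\ref{lem:large} also holds when $s<h$.
\end{lemma}
\begin{IEEEproof}
Run $\sigma$ and $\sigma^\circ$ with the same random choices for all parties. The two runs coincide until $\sigma$ first misbehaves. Exactly one of the following three events occurs, and we compare conditional expected utilities on each.

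\emph{Case 1: the master settles before $\sigma$ misbehaves.} There are no further tasks, so the only possible misbehavior is to leave. This forfeits a positive amount and gains nothing.

\emph{Case 2: round $K$ begins with no settlement and no misbehavior by $\sigma$.} A settlement is no longer possible, and $g_j=1\le s$ for $j\le K$. As in the previous proof, Lemma~\ref{lem:deter} applies at round $K$. From there on $\sigma^\circ$ earns $B_K$. The strategy $\sigma$ expects at most $B_K$, and strictly less if it misbehaves with positive conditional probability.

\emph{Case 3: $\sigma$ first misbehaves in a round $k>K$, before any settlement.} At the start of this round $S\subseteq A$ and $|A|\ge h>s$, so $A\setminus S$ is not empty. Condition on the run of $\sigma$ up to and including the answers of round $k$. Answers are simultaneous, so the workers outside $S$ give the same answers in both runs. We compare utilities from round $k$ on.

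Suppose that the answers under $\sigma$ are not all equal. Since $|A|\ge2$, this includes the case of a missing answer. The round is verified and $S$ breaks, so $\sigma$ earns less than $B_k$ by Lemma~\ref{lem:break}. Under $\sigma^\circ$ the coalition collects all its wages and computes at most $k$ tasks, so it earns at least $B_k$.

Suppose instead that the answers under $\sigma$ are all equal. Then they are all wrong. Under $\sigma^\circ$ the members of $S$ are correct and the workers in $A\setminus S$ are wrong. The master verifies, is left with $A=S$, and settles. So $\sigma^\circ$ earns exactly
\[
Z=sR_k+b-c>0 .
\]
Under $\sigma$, with probability $p_k$ everybody is dismissed and $S$ earns at most $0$. In the remaining case we claim that it earns at most $Z$. Its wages are at most $sR_k$, so the claim follows from $b>c$ if it receives no bounty. If it does receive a bounty, then a member is still active when the master settles. The set $A$ shrinks in the round of the settlement, so that round is verified and the member's answer is correct. Thus $S$ pays $c$ at least once, while its bounties total at most $b$. This proves the claim. Hence $\sigma$ expects at most $(1-p_k)Z<Z$.

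In each case $\sigma^\circ$ does at least as well as $\sigma$, and it does strictly better whenever misbehavior has positive conditional probability. Taking expectations proves the lemma.
\end{IEEEproof}

We can now state our main upper bound.

\begin{theorem}
\label{thm:main}
Let $b>c>0$, $0\le f<n$ and $T>K$. Algorithm~\ref{alg2} is strictly truthful and reliable, and its cost is at most
\begin{equation}
\label{eq:cost}
\frac{c}{(n-f)b-c}\,\ln T+f+\kappa_1H_{K-1}+\frac cb .
\end{equation}
For every partition into coalitions and all strategies of at most $f$ malicious workers, every profile of honest strategies is an equilibrium. In every equilibrium, with probability one, the master obtains all $T$ correct results and a coalition of size $s$ earns $sb(T-1)-cT>0$.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:large} and~\ref{lem:small} give strict truthfulness. Under an admissible behavior, $h$ workers stay active and answer correctly, so the master never settles. A unanimous answer is correct, and otherwise the master finds the correct answer by verifying. This proves reliability.

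If all coalitions are honest, each earns $B_T=sb(T-1)-cT$, which is positive by~\eqref{eq:rent}. A unilateral deviation $\sigma$ earns no more than $\sigma^\circ$, and $\sigma^\circ$ again earns $B_T$. So honest profiles are equilibria. By strict truthfulness, in every equilibrium the coalitions almost surely do not misbehave.

It remains to bound the cost. Each disagreement dismisses a misbehaving worker, so there are at most $f$ disagreements. By~\eqref{eq:rent} and~\eqref{eq:p}, we have $\sum_{k<K}p_k\le\kappa_1H_{K-1}$ and $p_K\le c/b$. Moreover $hb/(hb-c)\le b/(b-c)\le K-1$, so for $k>K$
\[
p_k\le\frac{c}{(hb-c)k-hb}\le\frac{\kappa_h}{k-K+1}.
\]
These terms sum to at most $\kappa_h(H_{T-K+1}-1)\le\kappa_h\ln T$.
\end{IEEEproof}

For a concrete comparison, take $b=1$, $c=0.1$, $n=9$ and $T=200$, one of the settings simulated in~\cite{FGMP}. Their choice $p=0.17$ means $34$ expected verifications. For $f=0$, the bound~\eqref{eq:cost} is below $0.33$. The bound of Theorem~\ref{thm:one} is below $0.66$ for every $f\le4$.

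\section{Lower Bounds}
\label{sec:lower}

We first explain why payments must depend on the past. Under the rule of~\cite{FGMP}, only the current round is verified, and a unanimous correct answer is always paid in full. Let all the workers form one coalition. Cheating unanimously in a single round saves $c$, and loses at most $n(b+P)$ if that round is verified. So honesty is optimal only if each round is verified with probability at least $c/(n(b+P))$.

From now on the mechanism is arbitrary within the model of Section~\ref{sec:model}. It may verify old rounds, conceal verifications that find nothing, and use any payments in $[-P,b]$.

\subsection{One good equilibrium}

The \emph{relay population} consists of one coalition $S$ of size $h$ and $f$ malicious workers. The malicious workers never compute. They forward to $S$ whatever they receive, and return whatever value $S$ hands them. Thus $S$ chooses all the answers, and the master can obtain a correct result only if $S$ computes it. An equilibrium is simply an optimal strategy of $S$. One exists by backward induction, since $S$ has finitely many essentially different choices in each round. Let $V$ be the number of verifications.

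\begin{lemma}
\label{lem:sharp}
In any equilibrium of the relay population in which all results are correct with probability one,
\[
\E V\ge\kappa_h\Big(\ln T-\ln\frac{b+P}{b-c}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the strategy of $S$. It computes in every round. Let $q_k$ be the probability under $\sigma$ that the answers of round $k$ are ever verified.

Consider the following deviation. In round $k$, the coalition skips the computation and uses a fresh wrong value wherever $\sigma$ would use the correct one. It then continues as $\sigma$ does. If it is notified that this value was found wrong, all members leave at the next opportunity.

Use the same random choices in the two runs. The answers have the same equalities, so the master acts identically until it verifies round $k$. If that never happens, the deviation gains $c$. Suppose that it happens in round $j\le k$. Some worker returned the fresh value, because under $\sigma$ the master accepts a correct answer. So $S$ is notified. Just before the payments of round $j$, the deviation is ahead by $c$. From then on it earns at least $-hP$, whereas $\sigma$ earns at most $hbj-c(j-1)\le(hb-c)k+c$. Since $\sigma$ is optimal,
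\[
c\le q_k\big((hb-c)k+c+hP\big).
\]
Put $a=(c+hP)/(hb-c)$. Then
\[
\E V\ge\sum_{k=1}^Tq_k\ge\kappa_h\sum_{k=1}^T\frac1{k+a}\ge\kappa_h\ln\frac{T}{1+a}.
\]
Finally, $1+a=h(b+P)/(hb-c)\le(b+P)/(b-c)$.
\end{IEEEproof}

The logarithm remains if we allow errors, as~\cite[Theorem~6]{FGMP} does, and if the master may hide what it finds.

\begin{lemma}
\label{lem:error}
Consider any equilibrium of the relay population in which each result is correct with probability at least $1-\varphi$. Even if the master need not notify the workers it catches,
\[
\E V\ge(1-\varphi)\frac{c}{hb}\,(H_{T+1}-1)-\frac Pb .
\]
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the strategy of $S$. Let $J_k$ be the largest $j\le k$ such that the master performs a verification during round $j$, or $0$ if there is none. Consider the deviation that, from round $k$ on, never computes and substitutes fresh wrong values for the correct ones. All members leave as soon as one of them has been fined in these rounds.

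The deviation saves at least $(1-\varphi)ck$ in expectation. With the same random choices, the two runs have the same payments before round $J_k$. From that round on, $\sigma$ is paid at most $hbJ_k$ and the deviation is paid at least $-hP$. Optimality gives
\begin{equation}
\label{eq:J}
hb\,\E J_k+hP\ge(1-\varphi)ck .
\end{equation}
For each $j\ge1$ we have $j\sum_{k\ge j}\frac1{k(k+1)}=1$. Grouping the terms by the value of $J_k$ therefore gives $\sum_{k=1}^T\frac{J_k}{k(k+1)}\le V$. Divide~\eqref{eq:J} by $hb\,k(k+1)$ and sum over $k$ to obtain the claim.
\end{IEEEproof}

\subsection{The price of malicious workers}

The terms involving $f$ in Theorems~\ref{thm:one} and~\ref{thm:main} also have matching lower bounds. A \emph{script} is a behavior that specifies in advance, for each round and each worker, whether the worker returns the correct result or a common wrong value when asked.

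\begin{lemma}
\label{lem:dissent}
Let $\alpha=c/(8b)$. Every truthful and reliable mechanism has cost at least
\[
\alpha\,\min\Big\{f,\ \log_{1/\alpha}\frac{T}{3+4P/c}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $k_1=T$ and $k_{i+1}=\lfloor\alpha k_i\rfloor$. Let $m$ be the number of indices $i$ with $k_i\ge1+4P/c$. Since $k_i\ge\alpha^{i-1}T-2$, we have $m\ge\log_{1/\alpha}(T/(3+4P/c))$. Let \emph{window} $i$ consist of the rounds $k_i,\dots,k_{i+1}+1$. For $i=1,\dots,\min\{f,m\}$, we extend a script over window $i$ so that only worker $i$ may be wrong in it, and so that the master performs a verification during it with probability at least $\alpha$. Completing the script with correct answers then gives an admissible behavior, and proves the lemma.

Suppose that the earlier windows are fixed, and let $k=k_i$. Worker $i$ has been correct so far. We regard it as a singleton coalition and consider four continuations $xy$, with $x,y\in\{\mathsf H,\mathsf C\}$. The letter $x$ describes worker $i$, and $y$ describes all the others. Here $\mathsf H$ means answering correctly in all remaining rounds. The letter $\mathsf C$ means returning the common wrong value without computing. When $x=\mathsf C$, worker $i$ also leaves after its first fine in these rounds.

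Let $M_{xy}$ be the expected payment to worker $i$ from round $k$ on. In continuation $\mathsf{HH}$, reliability implies that worker $i$ is sent all $k$ tasks. Truthfulness therefore gives
\[
M_{\mathsf{HH}}-ck\ge M_{\mathsf{CH}},\qquad M_{\mathsf{HC}}\ge M_{\mathsf{CC}} .
\]
The master cannot distinguish $\mathsf{HH}$ from $\mathsf{CC}$ until its next verification. Let $J$ be the round in which this takes place, or $0$ if there is none. From that round on, worker $i$ is paid at most $bJ$ in the first continuation and at least $-P$ in the second. So $M_{\mathsf{HH}}-M_{\mathsf{CC}}\le b\,\E J+P$. Likewise, $\mathsf{HC}$ and $\mathsf{CH}$ look the same until the next verification, in a round $J'$, and $M_{\mathsf{HC}}-M_{\mathsf{CH}}\le b\,\E J'+P$. Adding the four inequalities gives
\[
b\,(\E J+\E J')\ge ck-2P\ge ck/2 .
\]
Hence one of $J,J'$ has expectation at least $2\alpha k$. As it lies in $[0,k]$, it exceeds $\alpha k$ with probability at least $\alpha$.

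If this variable is $J$, let everybody be correct in window $i$. Otherwise, let worker $i$ alone be wrong throughout the window. The script agrees with $\mathsf{HH}$ or $\mathsf{CH}$, respectively, until the next verification. So that verification falls in window $i$ with probability at least $\alpha$.
\end{IEEEproof}

\begin{lemma}
\label{lem:groups}
Every reliable mechanism has cost at least $m=\min\{T,\lfloor f/h\rfloor\}$.
\end{lemma}
\begin{IEEEproof}
Choose disjoint sets $G_1,\dots,G_m$ of $h$ workers each. Consider the script in which exactly the workers of $G_t$ are wrong on the $t$-th task, for $t\le m$, and everybody is correct afterwards. It is admissible because $mh\le f$.

Fix $t\le m$. A second script agrees with the first on the first $t-1$ tasks, makes exactly $W\setminus G_t$ wrong on the $t$-th task, and makes everybody correct afterwards. It is admissible because $G_t$ is always correct. Unless the master verifies the $t$-th task before accepting an answer to it, it has the same view under both scripts. It then accepts the same worker's answer under both, or none, and so fails under at least one. Under the first script it must therefore verify each of the first $m$ tasks with probability one.
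\end{IEEEproof}

The following theorem combines the upper and lower bounds.

\begin{theorem}
\label{thm:tight}
Fix $b>c>0$ and $P\ge0$. For $T\ge1$ and $0\le f<n$, let $V^*$ be the infimum of the costs of truthful and reliable mechanisms in the model of Section~\ref{sec:model}. With constants depending only on $b$, $c$ and $P$,
\begin{equation}
\label{eq:sharp}
\frac{c}{(n-f)b-c}\ln T-O(1)\ \le\ V^*\ \le\ \frac{c}{(n-f)b-c}\ln T+f+O(1)
\end{equation}
and
\begin{equation}
\label{eq:order}
1+V^*=\Theta\Big(1+\frac{\ln T}{n-f}+\min\{f,\ln T\}+\min\Big\{T,\frac f{n-f}\Big\}\Big).
\end{equation}
The lower bound in~\eqref{eq:sharp} also holds for the expected number of verifications in any always-correct equilibrium of the relay population, whether or not the mechanism is truthful or reliable.
\end{theorem}
\begin{IEEEproof}
The last statement is Lemma~\ref{lem:sharp}, since $\kappa_h\le\kappa_1$. Now take a truthful and reliable mechanism, and an optimal strategy $\sigma$ in the relay population. Its honest version is also optimal, and it yields an admissible behavior in which all results are correct. This gives the lower bound in~\eqref{eq:sharp}. The upper bound is Theorem~\ref{thm:main} for $T>K$. For $T\le K$, Algorithm~\ref{alg1} verifies at most $K$ times.

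For~\eqref{eq:order}, note that $c/(hb)\le\kappa_h\le\kappa_1/h$. The upper bound follows from~\eqref{eq:sharp} if $f\le\ln T$, and from Theorem~\ref{thm:one} otherwise. For the lower bound, \eqref{eq:sharp} and Lemmas~\ref{lem:dissent} and~\ref{lem:groups} show that each of the three non-constant terms is $O(1+V^*)$.
\end{IEEEproof}

\section{Conclusions}

With history-dependent payments, the master can replace the constant verification rate of~\cite{FGMP} by a total that is logarithmic in $T$, for fixed $f$. At the same time, correctness becomes certain in every equilibrium, fines become unnecessary, and both collusion and malice are tolerated. In our model the optimal coefficient of $\ln T$ is $c/((n-f)b-c)$. It does not depend on the fine limit, and it equals the coefficient forced by one coalition of all the rational workers. So the master loses nothing in the leading term by not knowing who colludes with whom.

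Several questions remain. When errors are allowed or verdicts may be hidden, Lemma~\ref{lem:error} shows that logarithmic growth persists, but we have not determined the exact coefficient. Lemma~\ref{lem:dissent} uses dominance, and we do not know whether the term $\min\{f,\ln T\}$ is needed if one only asks that every equilibrium be correct. Finally, our guarantees assume that rational workers can stay for the whole computation, make no accidental errors, and cannot return under a new identity after dismissal. Relaxing these assumptions would bring the model closer to volunteer computing platforms.

\end{document}
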